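# A Short Proof of Chung's Overvalue Construction for Decisions with Expert Advice

Claude

*Autonomous unpublished manuscript*

Chung (COLT 1994) gave a way to construct strategies for combining finitely many experts over a known finite horizon, when the decision and outcome spaces are compact and the payoff is continuous. His main theorem takes an integrable random variable that dominates the centered one-step payoffs, in upper expectation and over a complete class of outcome distributions. It builds from this variable a potential that bounds the net loss. We prove the theorem under its original hypotheses. After the usual minimax exchange, the proof applies one elementary inequality twice: first to the slices of a region in the unit square, and then to the region itself. It needs neither a dual formula for the potential nor the theory of stochastic orders.

## 1 The Setup

We use the model of [3]. Decisions and outcomes lie in nonempty compact subsets $\mathcal D$ and $\mathcal Y$ of Euclidean space, and the payoff $\phi:\mathcal D\times\mathcal Y\to\mathbb R$ is continuous. For a distribution $P$ on $\mathcal D$, write

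$$\phi(P,y)=\int\phi(e,y)\,\mathrm dP(e).$$

This is a continuous function of $y$.

Play lasts for a known number $T$ of rounds. In round $t$, the $N$ experts announce distributions $P_{1,t},\dots,P_{N,t}$ on $\mathcal D$. The player then selects a distribution $P_t$, and an outcome $y_t$ is revealed. The scores after $t$ rounds are

$$\overline\Phi_{i,t}=\sum_{s\le t}\phi(P_{i,s},y_s),\qquad \overline\Phi_t=\sum_{s\le t}\phi(P_s,y_s).$$

The player wants the *net loss* $\nu=\max_i\overline\Phi_{i,T}-\overline\Phi_T$ to be small whatever the advice and outcomes may be.

## 2 Foundations

The definitions and both theorems below are Chung's [3], and the theorems keep his numbering. His approach replaces the exact value of the game by a function that obeys the same backward recursion with an inequality. Closely related devices are the admissible relaxations of [11] and the drifting-game potentials of [8].

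**Definition:** A function $V:\{0,\dots,T\}\times\mathbb R^N\to\mathbb R$ is an *overvalue function* if the following hold for every $x\in\mathbb R^N$.

(*i*) $V(T;x)\ge\max_i x_i$.

(*ii*) For $1\le t\le T$ and all distributions $P_1,\dots,P_N$ on $\mathcal D$,

$$\min_P\max_y\Big[V\big(t;\{x_i+\phi(P_i,y)\}_{i=1}^N\big)-\phi(P,y)\Big]\le V(t-1;x).$$

**The $D^*(V)$ algorithm:** In round $t$, play a distribution $P$ that attains the minimum in (*ii*), with $x_i=\overline\Phi_{i,t-1}$ and $P_i=P_{i,t}$.

**Theorem 1 (Overvalue Theorem)** *If $V$ is an overvalue function, then $D^*(V)$ has net loss at most $V(0;0^N)$ for all advice and outcomes.*

*Proof.* By (*ii*), the quantity $V(t;\{\overline\Phi_{i,t}\}_i)-\overline\Phi_t$ never increases with $t$. It starts at $V(0;0^N)$, and by (*i*) its final value is at least $\nu$. ∎

The substance of the method therefore lies in constructing $V$. The only outside result we need is the classical minimax theorem [4]: for continuous $f:\mathcal D\times\mathcal Y\to\mathbb R$,

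$$\min_P\max_y\int f(e,y)\,\mathrm dP(e)=\max_{\mathrm P_Y}\min_d\mathrm E f(d,Y),\tag{1}$$

where $P$ and $\mathrm P_Y$ range over all distributions on $\mathcal D$ and $\mathcal Y$, and all the extrema are attained. Using (1) to make the outcome random is a standard first step (see [1], [11]).

## 3 Verifying the Overvalue Conditions

The construction rests on two definitions.

**Definition:** A class $\mathcal C$ of distributions on $\mathcal Y$ is *complete* if, for each continuous $g:\mathcal Y\to\mathbb R$, some member of $\mathcal C$ attains the maximum on the right of (1) for $f(d,y)=g(y)-\phi(d,y)$.

**Definition:** Let $Z$ be integrable with quantile function $F^{-1}$, and put $q_Z(u)=F^{-1}(1-u)$ for $0<u<1$. For $\alpha\in[0,1]$, the *upper $\alpha$ expectation* of $Z$ is

$$\mathrm U[\alpha;Z]=\int_0^\alpha q_Z(u)\,\mathrm du.$$

The function $q_Z$ is nonincreasing, and under Lebesgue measure on $(0,1)$ it has the distribution of $Z$. Also $q_{c+Z}=c+q_Z$ for any constant $c$.

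We can now state the main theorem of [3]. Here $\mathbb P_N$ denotes the probability simplex in $\mathbb R^N$.

**Theorem 2** *Let $\mathcal C$ be complete, and put $X(e,Y)=\phi(e,Y)-\max_d\mathrm E\phi(d,Y)$. Suppose that $A$ is integrable and*

$$\mathrm U[\alpha;X(e,Y)]\le\mathrm U[\alpha;A]\qquad\text{for all }\alpha\in[0,1],\ e\in\mathcal D,\ \mathrm P_Y\in\mathcal C.\tag{2}$$

*Let $S_t=A_{t+1}+\dots+A_T$, where the $A_s$ are independent copies of $A$ and $S_T=0$. Then*

$$V_A(t;x)=\max_{\alpha\in\mathbb P_N}\sum_{i=1}^N\mathrm U[\alpha_i;x_i+S_t]$$

*is an overvalue function.*

Integrability of $A$ is also required in [3], where $\mathrm U$ is defined only for integrable variables.

The inequality that we use twice is the simplest case of the Hardy–Littlewood rearrangement inequality [5].

**Lemma** *For an integrable $Z$ and an event $B$ on any probability space,*

$$\mathrm E[Z\,\mathrm I_B]\le\mathrm U[\mathrm P(B);Z].$$

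*Proof.* Let $\alpha=\mathrm P(B)$. If $\alpha$ is $0$ or $1$, the two sides are equal. Otherwise take $c=q_Z(\alpha)$. Since $q_Z$ is nonincreasing,

$$\mathrm E[(Z-c)\mathrm I_B]\le\mathrm E(Z-c)^+=\int_0^\alpha(q_Z(u)-c)\,\mathrm du.$$

Add $c\alpha$ to both sides. ∎

To prove the theorem, we take nearly optimal weights $\alpha$ for each outcome at time $t$ and show that their mean is good enough at time $t-1$.

*Proof of Theorem 2.* We have $\mathrm U[\alpha_i;x_i+S_t]=\alpha_ix_i+\mathrm U[\alpha_i;S_t]$. Hence $V_A(T;x)=\max_ix_i$, which gives (*i*). The same identity shows that $V_A(t;\cdot)$ is 1-Lipschitz in the maximum norm.

For (*ii*), fix $t$, $x$ and $P_1,\dots,P_N$. The function $g(y)=V_A(t;\{x_i+\phi(P_i,y)\}_i)$ is continuous. By (1) and completeness, there is a $\mathrm P_Y\in\mathcal C$ for which the left side of (*ii*) equals $\mathrm Eg(Y)-b$, where $b=\max_d\mathrm E\phi(d,Y)$.

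Put $X_i=\phi(P_i,Y)-b$ and $z_i=q_{x_i+S_t}$. Because the weights sum to one,

$$g(Y)-b=\max_{\alpha\in\mathbb P_N}\sum_i\int_0^{\alpha_i}\big(X_i+z_i(u)\big)\,\mathrm du.\tag{3}$$

The sum is continuous in $\alpha$. Given $\varepsilon>0$, let $W=W(Y)$ be the first term of a fixed dense sequence in $\mathbb P_N$ that comes within $\varepsilon$ of the maximum. This choice is measurable.

The variable $X_i$ is the $P_i$-average of the variables $X(e,Y)$. So the Lemma and (2) give, for every event $B$,

$$\mathrm E[X_i\mathrm I_B]=\int\mathrm E[X(e,Y)\mathrm I_B]\,\mathrm dP_i(e)\le\int_0^{\mathrm P(B)}q_A(v)\,\mathrm dv.\tag{4}$$

Now regard the unit square, with Lebesgue measure, as a probability space. Its coordinates $u,v$ are independent, so $q_A(v)+z_i(u)$ has the distribution of $A_t+x_i+S_t=x_i+S_{t-1}$. The region

$$R_i=\{(u,v)\in(0,1)^2: v<\mathrm P(W_i>u)\}$$

has area $\mathrm EW_i$. Apply (4) with $B=\{W_i>u\}$ for each $u$, and then the Lemma with the event $R_i$:

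$$\begin{aligned}
\mathrm E\int_0^{W_i}\big(X_i+z_i(u)\big)\,\mathrm du
&=\int_0^1\mathrm E\big[(X_i+z_i(u))\,\mathrm I_{\{W_i>u\}}\big]\,\mathrm du\\
&\le\iint_{R_i}\big(q_A(v)+z_i(u)\big)\,\mathrm dv\,\mathrm du\\
&\le\mathrm U[\mathrm EW_i;\,x_i+S_{t-1}].
\end{aligned}\tag{5}$$

Fubini's theorem applies throughout, since $\phi$ is bounded and $q_A,z_i$ are integrable.

Sum (5) over $i$. Since $\mathrm EW\in\mathbb P_N$, equation (3) and the choice of $W$ yield

$$\mathrm Eg(Y)-b-\varepsilon\le\sum_i\mathrm U[\mathrm EW_i;x_i+S_{t-1}]\le V_A(t-1;x).$$

Letting $\varepsilon\to0$ proves (*ii*). ∎

## 4 Simplicity Considerations

The paper [3] states Theorem 2 without proof and points to Chung's 1994 Stanford dissertation for the underlying theory. We have not seen the dissertation and know of no other written proof, so we cannot compare line by line with an earlier one. We compare instead with the shortest argument we can assemble from published tools. It starts with the same minimax step and then needs three further facts.

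1. The potential has the dual form
$$V_A(t;x)=\inf_k\Big\{k+\sum_i\mathrm E(x_i+S_t-k)^+\Big\}.$$
This is the bound on an expected maximum studied in [6] and [9], and equations (7) and (8) of [3] are a version of it. Its proof requires either a duality theorem or a common threshold for the $N$ variables, with the atoms at that threshold divided among them.

2. Condition (2) implies $\mathrm E(X(e,Y)-k)^+\le\mathrm E(A-k)^+$ for every $k$. This is the passage from integrated quantiles to the increasing convex order [12].

3. That order is preserved when we average over an expert's decisions, by Jensen's inequality, and when we add the independent variable $S_t$.

Section 3 uses none of these facts. It works directly with the formula that defines $V_A$, and bounds that maximum from below by exhibiting the feasible point $\mathrm EW$. The optimal weights never have to be identified, so atoms need no special treatment. Randomized experts are handled by linearity in (4). Even the Lemma is needed only as an inequality, and we never show that it can be attained.

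The individual ingredients are old. Slicing a set in a product space and rearranging each slice, as in (5), is the familiar symmetrization method from isoperimetry. The maximum over the simplex that defines $V_A$ also appears in discrete choice theory [10], and it has been used as a potential for bandit algorithms [7]. What we contribute is the direct verification (3)–(5).

## 5 Example: Binary Prediction

To show the theorems at work, we recover a known bound ([2], [3]). Take $\mathcal D=\mathcal Y=\{0,1\}$ and $\phi(d,y)=\mathrm I_{\{d=y\}}$. With $p=\mathrm P(Y=1)$, the quantity maximized in the definition of completeness is

$$(1-p)g(0)+pg(1)-\max(p,1-p).$$

It is affine on each half of $[0,1]$, so the three distributions with $p\in\{0,\frac12,1\}$ form a complete class.

Let $A=\pm\frac12$ with equal probabilities. For $p=\frac12$, each $X(e,Y)$ has the distribution of $A$. For $p\in\{0,1\}$, we have $X(e,Y)\le0$, while $\mathrm U[\alpha;A]=\frac12\min(\alpha,1-\alpha)\ge0$. Thus (2) holds.

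Since $\mathrm U[\cdot;S_0]$ is concave, equal weights are optimal at $x=0^N$. Theorems 1 and 2 therefore show that $D^*(V_A)$ achieves

$$\nu\le V_A(0;0^N)=N\int_0^{1/N}q_{S_0}(u)\,\mathrm du.$$

For $\lambda>0$, Jensen's inequality gives

$$e^{\lambda V_A(0;0^N)}\le N\,\mathrm Ee^{\lambda S_0}=N\cosh^T(\lambda/2)\le Ne^{T\lambda^2/8}.$$

Optimizing over $\lambda$, we obtain $\nu\le\sqrt{(T\ln N)/2}$.
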